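# Online Friends Partitioning with Forward-Looking Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online friends partitioning, where $n$ agents arrive in adversarial order and are irrevocably placed in coalitions of size at most $\alpha$. Cohen and Agmon give each arriving agent a predictor of her number of friends in any coalition, and obtain competitive ratio $\alpha$ when predictions are exact. We ask how far this ratio can be improved if the same exact predictor may be evaluated on agents who have *not yet arrived*. For known $n$ and an oblivious adversary, we design a randomized, exponential-time algorithm with ratio $O(\sqrt{\alpha\log n}\,\log^4\alpha)$. We also prove that every randomized algorithm has ratio $\Omega(\min\{\alpha,\log n/\log\alpha\})$. Hence, up to factors polylogarithmic in $\alpha$, a ratio of $o(\alpha)$ is attainable exactly when $\log n$ is below $\alpha$. For $n\ge\alpha^{20}$, it requires both randomization and forward-looking predictions. Finally, no algorithm has a ratio polylogarithmic in $n$ for all $\alpha$.

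## 1 Introduction

Suppose that you are seating a banquet as people come through the door. You can ask each newcomer which of the people already seated are her friends. You can also hand her the invitation list, so that she marks the friends who are still on their way. The second question seems far more useful, since two strangers who are waiting for the same people belong at the same table. Yet each newcomer may be waiting for many different groups, and you cannot tell which group will be worth a table. How much does the second question help?

Cohen and Agmon [6] model such problems with a *coalitional friends predictor*, which estimates an agent's number of friends in a given coalition. Their predictor is defined on all coalitions. However, their algorithm, MPCF, evaluates it only on agents who have already arrived and, to break ties, on the whole population. With exact predictions, MPCF is a version of the $\alpha$-competitive greedy algorithm of Flammini et al. [10]. It is almost optimal in the sense that deterministic algorithms that see only edges to earlier agents cannot beat $\alpha-1$ [6, Remark 1].

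In this paper, we allow the predictor of an agent who has arrived to be evaluated on any coalition. We call this *forward* access, as opposed to the *backward* access used by MPCF. For exact predictions on general graphs, known $n$ and an oblivious adversary, we prove the following bounds.

| Access | Algorithm | Competitive ratio | Theorem |
|---|---|---|---|
| forward | randomized | $O(\sqrt{\alpha\log n}\,\log^4\alpha)$ | 6 |
| forward | randomized | $\Omega(\min\{\alpha,\log n/\log\alpha\})$ | 9(1) |
| forward | deterministic | $\Omega(\alpha)$ for $n\ge\alpha^{20}$ | 9(2) |
| backward | randomized | $\Omega(\alpha)$ for $n\ge\alpha^{3}$ | 9(3) |
| forward | randomized | $(\log n)^{\Omega(\log\log n)}$ for a suitable $\alpha=\alpha(n)$ | 11 |

Thus, the linear ratio can be beaten when $\log n=o(\alpha/\log^8\alpha)$, and it cannot be beaten when $\log n=\Omega(\alpha\log\alpha)$. For $n=\alpha^{20}$, randomization and forward access each gain at most a constant factor alone, while together they give ratio $\alpha^{1/2+o(1)}$. With one more factor of $\log\alpha$, the upper bound extends to arbitrary, exactly predicted friendship probabilities, measured against the best partition in expectation (Theorem 7).

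Our results concern information rather than computation: the algorithm takes exponential time, and the lower bounds hold regardless of running time. We locate the threshold for a sublinear ratio, but we do not determine the optimal ratio when $\alpha$ is much larger than $\log n$.

## 2 Related Work

Our games are additively separable hedonic games [2] with symmetric binary utilities and bounded coalitions, studied offline by Levinger et al. [15]. Flammini et al. [10] introduced the online problem and proved the bounds $\alpha-1$ and $\alpha$ mentioned above. Later work considers random arrivals and coalition dissolution [3], fractional hedonic games [4], and delayed assignments in a metric setting [5]. In these models, an agent discloses only her relations to earlier agents. To our knowledge, no ratio $o(\alpha)$ was known for general friendship graphs with adversarial arrivals and irrevocable assignments, with or without the predictor of [6].

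Revealing a vertex's entire neighborhood has been studied for other graph problems. For instance, Harutyunyan et al. [12] obtain a ratio proportional to the square root of the maximum degree for online domination.

Several of our tools are borrowed. Committing with an exponentially increasing probability is the method of Awerbuch et al. [1] for picking a winner. Our weight updates follow Littlestone's Winnow [16], and Lemma 3 is a weighted form of the Kővári–Sós–Turán count [14]. Theorem 9 uses a design whose sets are gradually abandoned, in the spirit of the online set packing lower bound of Emek et al. [9]. Theorem 11 uses the observation behind Reed's decoder [17], namely that a top coefficient of a multilinear polynomial can be read from any subcube in the corresponding directions. Lemma 10 adapts the argument of Kalev and Ta-Shma [13] for multiplicity codes, which builds on Guruswami et al. [11]. We prove the versions that we need.

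## 3 Online Partitioning with Forward-Looking Predictions

The agents $N=[n]$ are the vertices of an undirected friendship graph $G$, and they arrive in the order $1,\dots,n$. The algorithm knows $n$ and $\alpha$, where $2\le\alpha\le n$. It must irrevocably add each arriving agent to a new or existing coalition, keeping all coalitions of size at most $\alpha$.

As in any hedonic game [8], an agent's utility depends only on her coalition. Here it is her number of friends in that coalition. The *score* of a partition is the number of edges inside its coalitions. The social welfare is twice the score, so we work with scores. Let $\mathrm{OPT}$ be the maximum score. An algorithm has *competitive ratio* at most $c$ if its expected score is at least $\mathrm{OPT}/c$ on every instance fixed in advance.

When agent $i$ arrives, her predictor $\varphi_i$ becomes available. Except in Section 4.3, $\varphi_i(C)$ is exactly her number of friends in $C$. We distinguish two kinds of access at time $t$ to the predictors $\varphi_1,\dots,\varphi_t$:

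- With **backward access**, they may be evaluated on subsets of $[t]$ and on $N$.
- With **forward access**, they may be evaluated on all subsets of $N$.

Forward access thus reveals an edge when its first endpoint arrives. Edges between two future agents remain unknown.

Logarithms are to base 2, and $\kappa:=\lceil\log\alpha\rceil$. For a vector $x$, we write $x(P):=\sum_{r\in P}x_r$.

## 4 Maximizing Social Welfare with Forward Access

In this section, we design an algorithm called *Predicted Table Reservations* (**PTR**). It first makes each agent a *host* or a *guest* by independent fair coins. For a host $v$, let $\Gamma(v)$ be the set of her friends who are guests and arrive after her. This set is known when $v$ arrives.

Fix an optimal partition, and let $E^*$ consist of the edges $vr$ inside its coalitions with $v$ a host and $r\in\Gamma(v)$. Then $\mathbb E|E^*|=\mathrm{OPT}/4$. Until the last step of Theorem 6, we condition on the roles.

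PTR runs one procedure chosen at random from a short list. Agents whom the procedure does not place stay alone. The first two procedures form stars.

- **S1.** An arriving host $v$ joins the coalition set aside for some guest $r\in\Gamma(v)$, if such a coalition has fewer than $\alpha-1$ hosts. The guest joins it on arrival.
- **S2.** An arriving host $v$ claims as many unclaimed guests of $\Gamma(v)$ as possible, up to $\alpha-1$. They join her on arrival.

Let $s_1$ and $s_2$ be their scores.

**Lemma 1.** *At most $2s_1$ hosts and at most $2s_2$ guests are incident to $E^*$.*

*Proof.* S1 places at most $s_1$ hosts. If a host is not placed, each of her $E^*$-neighbors already has $\alpha-1$ hosts. There are at most $s_1/(\alpha-1)$ such guests, and each has at most $\alpha-1$ neighbors in $E^*$. So at most $s_1$ unplaced hosts are incident to $E^*$. The argument for S2 is symmetric. □

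### 4.1 Reserving Tables

Stars account for the edges of $E^*$ that have an endpoint of small degree. For the other edges we use Algorithm 1. Its parameters are a real $d$ and integers $D,\tau\ge1$, and we run it only when

$$16D\le d\le\alpha,\qquad \tau\le\alpha/2,\qquad \log n\le\alpha. \tag{1}$$

A *table* is a coalition under construction. It has a fixed *threshold* $\beta$ and a fixed *reservation* $z$, which gives each guest a weight in $[0,1]$. It is *full* when it has $\tau$ hosts. A guest is *free* while her total weight in all reservations is less than 1, whether or not she has arrived.

Tables are proposed by *experts*. An expert is a triple $(x,\beta,h)$ of a fixed weight vector on the guests, a fixed threshold, and a *rate* $h\in(0,1]$ that grows over time.

> **Algorithm 1: Reserve$(d,D,\tau)$**
>
> **1.** For every set $T$ of $D$ guests, create a *fixed* expert $(\mathbf 1_T,\,D,\,n^{-D-8})$. Create one *adaptive* expert $(x,\,d/16,\,n^{-8})$ with $x_r=1/n$ for every guest $r$.
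>
> **2.** When a host $v$ arrives, seat her at the oldest non-full table with $z(\Gamma(v))\ge\beta$. If there is none, $v$ is *rejected* and stays alone, and we perform (a) and (b).
>
> **(a)** Examine the experts one at a time. Host $v$ *hits* $(x,\beta,h)$ if the currently free guests in $\Gamma(v)$ have $x$-weight at least $\beta$. On a hit, with probability $h$, open a table with threshold $\beta$ whose reservation is $x$ restricted to the currently free guests. After every hit, set $h\leftarrow\min\{1,2^{1/\tau}h\}$.
>
> **(b)** For each adaptive expert $(x,\beta,h)$ that was examined and not hit, let $P$ be the set of free guests in $\Gamma(v)$, excluding the $D$ of largest $x$-weight. If $P\neq\emptyset$, let $\theta=x(P)$ and $\gamma=d/(8\theta)$. Create an adaptive *child* with threshold $d/16$, rate $h(\theta/\alpha)^D/(8\alpha^3)$, and vector
> $$x'_r=\frac{1}{1+d/(8\alpha)}\cdot\begin{cases}\min\{1,\gamma x_r\}&r\in P,\\ x_r&r\notin P.\end{cases}$$
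> The parent is kept.
>
> **3.** When a guest $r$ arrives, she picks at most one table, each with probability $z_r/4$. She sits there if one of its hosts is her friend and it has fewer than $\alpha/2$ guests.

In step 2(b), we have $0<\theta<d/16$, and so $\gamma>2$. The total weight grows by at most $\gamma\theta=d/8$ before rescaling. Hence every expert's vector has entries in $[0,1]$ and total weight at most $\alpha$. Only free guests are reserved, so each guest's total reservation is below 2 and step 3 is well defined. A table holds at most $\lfloor\alpha/2\rfloor$ hosts and $\lceil\alpha/2\rceil$ guests. All thresholds lie in $[D,\alpha/16]$.

Let $V$ be the expected score of Algorithm 1. We first show that each seated host earns a constant fraction of her table's threshold.

**Lemma 2.** *The expected sum, over all seated hosts, of the threshold of the host's table is at most $8V$.*

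*Proof.* The guests' choices do not affect step 2, so condition on all its outcomes. Suppose that $v$ sits at a table with reservation $z$. Each $r\in\Gamma(v)$ arrives later and picks this table with probability $z_r/4$. Independently, the number of other guests who pick it has mean at most $\alpha/4$, so it is below $\alpha/2$ with probability at least $1/2$. Thus, at least $z(\Gamma(v))/8\ge\beta/8$ guests of $\Gamma(v)$ join $v$ in expectation. □

An adaptive expert may have many children, each inheriting part of its rate. The fixed experts ensure that the total inheritance is small.

**Lemma 3.** *The initial rates of an expert's children sum to at most $1/8$ of its final rate.*

*Proof.* For a rejected host $v$, let $\Gamma'(v)$ be the guests of $\Gamma(v)$ that are free after her step 2(a). Fix a set $T$ of $D$ guests. If $T\subseteq\Gamma'(v)$, then $v$ hit the fixed expert of $T$ and that expert opened no table. Its rate was therefore below 1. By (1), this holds for at most $\lceil\tau(D+8)\log n\rceil\le\alpha^3$ hosts.

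Now fix an adaptive expert with vector $x$, and let $\theta_v$ be the value of $\theta$ when host $v$ creates a child of it. After removing any set of at most $D$ guests, $\Gamma'(v)$ still has weight at least $\theta_v$. Choosing guests one at a time gives

$$\theta_v^D\le\sum_{\substack{r_1,\dots,r_D\in\Gamma'(v)\\ \text{distinct}}}x_{r_1}\cdots x_{r_D}.$$

Each ordered tuple occurs for at most $\alpha^3$ hosts, so $\sum_v\theta_v^D\le\alpha^3\alpha^D$. Since rates never decrease, the lemma follows. □

Next, we show that a constant fraction of the tables become full, up to a negligible error. Let $W$ be the expected sum of the thresholds of all opened tables.

**Lemma 4.** $\tau W\le72V+n^{-5}$.

*Proof.* Call a hit *good* if a table opened at that hit would become full. Hosts take the oldest eligible table, so a table's hosts do not depend on younger tables. As the instance is fixed, whether a hit is good is determined before its coin is tossed.

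If an expert is hit $\tau$ more times after a given hit, then that hit is good. Indeed, these $\tau$ hosts are not taken by any older table. They also meet the threshold of the proposed table, because the set of free guests only shrinks.

Consider the experts of one kind, fixed or adaptive. Let $R_{\rm good}$ and $R_{\rm bad}$ be the sums of the rates used at their good hits and at their other hits. Let $F$ be the sum of their final rates. Only the last $\tau$ hits of an expert can fail to be good, so $R_{\rm bad}\le\tau F$.

If an expert has at least $2\tau$ hits, then the $\tau$ hits preceding its last $\tau$ are good, and each uses at least a quarter of its final rate. Otherwise, its final rate is at most four times its initial rate. By Lemma 3, the initial rates sum to at most $n^{-8}+F/8$. Therefore

$$\tau F\le4R_{\rm good}+4\tau(n^{-8}+F/8),$$

which gives $R_{\rm bad}\le8R_{\rm good}+8\tau n^{-8}$.

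The expected number of opened tables of this kind is $\mathbb E[R_{\rm good}+R_{\rm bad}]$, and the expected number of full ones is $\mathbb E[R_{\rm good}]$. So the former is at most nine times the latter, plus $8\tau n^{-8}$. Multiply by $\tau\beta$, where $\beta$ is the threshold of this kind, and add the two kinds. Lemma 2 then yields $\tau W\le72V+\tau^2\alpha n^{-8}\le 72V+n^{-5}$. □

Finally, the adaptive experts ensure that few rejected hosts can be waiting for the same small set of free guests. Call a host *idle* if she is rejected and no table is opened upon her arrival.

**Lemma 5.** *Let $B$ be a set of at most $\alpha$ guests who are free at the end. Let $A$ be a set of idle hosts, each with $|\Gamma(v)\cap B|\ge d$. Then*

$$|A|\le 30\,\tau D\kappa\,\frac{|B|\log n}{d}.$$

*Proof.* Assume $A\ne\emptyset$, and set $\mu=2|B|\log n/d\ge2\log n$. We follow a path of adaptive experts, starting at the initial one and considering the hosts of $A$ in order of arrival. If a host hits the current expert, we stay. Otherwise, we move to the child that she creates. This child exists because $|P\cap B|\ge d-D>0$.

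Consider $\Phi=\sum_{r\in B}\log(1/x_r)\ge0$ for the current expert. Initially, $\Phi=|B|\log n$. In a move, at most $\gamma\theta=d/8$ entries are capped at 1. Hence at least $d-D-d/8\ge3d/4$ entries in $B$ are multiplied by $\gamma$. Rescaling raises $\Phi$ by at most $\alpha\log(1+d/(8\alpha))\le d/4$. Since $\gamma>2$, the move lowers $\Phi$ by at least $(d/2)\log\gamma$. Thus,

$$\sum_{\text{moves}}\log\gamma\le\mu, \tag{2}$$

and there are at most $\mu$ moves.

We now track the logarithm of the current expert's rate. It starts at $-8\log n\ge-4\mu$ and never exceeds 0. As $\theta=d/(8\gamma)\ge1/\gamma$, a move lowers it by at most

$$\log(8\alpha^3)+D\log(\alpha\gamma)\le8D\kappa\log\gamma .$$

Nothing else lowers it. An idle host can hit an expert only while its rate is below 1. So every stay raises the logarithm by $1/\tau$, except possibly the last stay at each expert. By (2), there are at most $\mu+1+\tau(4\mu+8D\kappa\mu)$ stays. Adding the moves gives $|A|\le15\tau D\kappa\mu$. □

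### 4.2 The Competitive Ratio of PTR

Let $\lambda$ be the least power of two that is at least $64\kappa^2\sqrt{\alpha\log n}$. For each pair of powers of two $u,y$ with $\lambda\le u,y<\alpha$, set

$$d=\frac{u}{4\kappa},\qquad D=\frac u\lambda,\qquad \tau=\Big\lfloor\frac{y}{960\,D\kappa^3\log n}\Big\rfloor. \tag{3}$$

These parameters satisfy (1), since $d/D=\lambda/(4\kappa)\ge16$ and $\lambda<\alpha$. Also $\tau\ge1$, since $y/D\ge\lambda^2/\alpha\ge4096\kappa^4\log n$. PTR chooses uniformly among S1, S2 and these at most $\kappa^2$ versions of Algorithm 1.

**Theorem 6. (Competitiveness of PTR)** *With forward access to exact predictions, PTR has competitive ratio $O(\sqrt{\alpha\log n}\,\log^4\alpha)$.*

*Proof.* All degrees in this proof are taken in $E^*$. By Lemma 1, at most $2\lambda(s_1+s_2)$ edges of $E^*$ have an endpoint of degree below $\lambda$.

Let $L_u$ be the hosts with degree in $[u,2u)$, and let $R_y$ be the guests with degree in $[y,2y)$. Fix a pair $u,y$ as above, and run Algorithm 1 with the parameters (3). We split the edges of $E^*$ between $L_u$ and $R_y$ into four groups.

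1. *The host is not idle.* In expectation, at most $8V/D$ hosts are seated and at most $W/D$ tables are opened. So the expected number of these edges is at most $2u(8V+W)/D=2\lambda(8V+W)$.

2. *The host is idle and the guest is not free at the end.* A reservation has total weight at most $16\alpha/d$ times its table's threshold. So at most $16\alpha W/d$ guests are not free, in expectation. Using $y\le1920\,\tau D\kappa^3\log n$, the expected number of these edges is at most $32y\alpha W/d\le60\lambda\tau W$.

3. *The edge is in neither group above, and its host has fewer than $d$ such edges.* There are at most $d|L_u|=u|L_u|/(4\kappa)$ of these.

4. *All remaining edges.* Apply Lemma 5 to each optimal coalition, with $B$ its guests in $R_y$ who are free at the end. The number of these edges is at most $2u\cdot30\tau D\kappa|R_y|\log n/d\le y|R_y|/(4\kappa)$.

Write $V_{u,y}$ for $V$. By Lemma 4, groups 1 and 2 contain $O(\lambda(V_{u,y}+n^{-5}))$ edges in expectation. We have $\sum_u u|L_u|\le|E^*|$ and $\sum_y y|R_y|\le|E^*|$, and each of $u,y$ takes at most $\kappa$ values. Hence groups 3 and 4 contain at most $|E^*|/2$ edges over all pairs.

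If $E^*\neq\emptyset$, then $s_1\ge1$, which absorbs the terms $n^{-5}$. Therefore

$$|E^*|\le O(\lambda)\Big(s_1+s_2+\sum_{u,y}V_{u,y}\Big).$$

The sum in parentheses is at most $\kappa^2+2$ times PTR's expected score. Averaging over the roles gives ratio $O(\lambda\kappa^2)$. □

### 4.3 Uncertain Friendships

Suppose now that agents $i\ne j$ are friends with an arbitrary probability $p_{ij}=p_{ji}$, that the realized edges are never revealed, and that $\varphi_i(C)=\sum_{j\in C\setminus\{i\}}p_{ij}$. Let $\mathrm{OPT}$ be the largest expected score of a fixed partition into coalitions of size at most $\alpha$.

**Theorem 7. (Arbitrary Friendship Probabilities)** *In this setting, a randomized algorithm with forward access has competitive ratio $O(\sqrt{\alpha\log n}\,\log^5\alpha)$.*

*Proof.* For each *level* $l\ge0$, let $G_l$ be the graph of pairs with $2^{-l-1}<p_{ij}\le2^{-l}$. Give its edges the *nominal value* $2^{-l}$. Then $\mathrm{OPT}\le\sum_l2^{-l}\mathrm{OPT}(G_l)$.

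Choose a uniformly random residue modulo $\kappa+6$, and simulate PTR on each $G_l$ whose level has this residue. A simulation can start when its first edge is disclosed, as PTR never places isolated agents. Each agent follows the simulation of smallest level that places her. All resulting coalitions are subsets of simulated ones.

In each simulation, the expected number of placed agents is at most nine times the expected score. This is immediate for stars. For Algorithm 1, Lemma 2 bounds the hosts by $8V$, and each seated guest contributes her own edge.

An edge scored in a simulation is lost only if an endpoint is placed at a smaller level. For an agent placed at level $l$, her scored edges at all larger simulated levels have nominal value at most

$$\alpha\sum_{i\ge1}2^{-l-i(\kappa+6)}\le2^{-l}/32.$$

So at most a $9/32$ fraction of the expected nominal value is lost. Each probability is at least half its nominal value, and each level is simulated with probability $1/(\kappa+6)$. Theorem 6 completes the proof. □

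## 5 Limits on the Competitive Ratio

All our lower bounds use exact predictions. They therefore also hold in the setting of Section 4.3.

### 5.1 Overlaying Gadgets

We build small random graphs that contain a dense coalition which cannot be assembled online. We then overlay many of them, so that their dense coalitions cover a constant fraction of the agents.

**Definition 1. (Gadget)** *Let $a,H,k$ be positive integers with $aH\le k\le\alpha/2$. A gadget is a random bipartite graph on fixed sides $X_1\cup\dots\cup X_H$ and $Y$. It is generated in $H$ rounds, and round $t$ determines the edges at $X_t$. Certain subsets of the first side, including the empty set, are called* safe. *Whether a subset of $X_1\cup\dots\cup X_t$ is safe is determined by the first $t$ rounds. We require:*

- **(G1)** *There is always a* planted *subgraph with $a$ vertices from each $X_t$, $k$ vertices from $Y$, and $kH$ edges.*
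- **(G2)** *If $A$ is safe and $B\subseteq Y$, there are at most $2|B|+\frac{k}{aH}|A|$ edges between $A$ and $B$.*
- **(G3)** *Condition on the first $t-1$ rounds, and fix a safe $A\subseteq X_1\cup\dots\cup X_{t-1}$ with $|A|\le\alpha$. The probability that adding vertices of $X_t$ to $A$ can produce an unsafe set of size at most $\alpha$ is at most $\alpha^{-3}$. It is zero if $|A|\le1$.*

**Lemma 8.** *If a gadget with $S$ vertices exists and $n\ge128\alpha^7S^4$, then every randomized algorithm with forward access has competitive ratio at least $H/208$.*

*Proof.* Let $M=32\alpha^6S^4$. Agents arrive in groups $U_1,\dots,U_H$ of size $4aM$ each, followed by a group $U_{H+1}$ of size $4kM$. Their number $n_0$ satisfies $4kM\le n_0\le8kM\le4\alpha M\le n$. Any further agents are isolated and arrive last, and we ignore them.

Take $M$ independent copies of the gadget. For each copy, independently choose uniformly random injections $X_t\to U_t$ and $Y\to U_{H+1}$. The friendship graph is the union of the images. Let $N_c$ be the set of agents in the image of copy $c$. We reveal all injections to the algorithm in advance.

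*The optimum.* A planted vertex shares its image with a planted vertex of another copy with probability at most $1/4$. Discard all such vertices. The remaining planted vertices form disjoint coalitions of size at most $\alpha$, and each planted edge survives with probability at least $1/2$. Hence

$$\mathbb E[\mathrm{OPT}]\ge MkH/2\ge n_0H/16. \tag{4}$$

*Sparsity.* Call the injections *sparse* if every set $C$ of at most $\alpha$ agents satisfies

$$\sum_c(|C\cap N_c|-1)^+\le2|C|. \tag{5}$$

Any $i$ given agents all lie in $N_c$ with probability at most $(S/M)^i$. For $\zeta=M/(\alpha S)^2$, it follows that

$$\mathbb E\big[\zeta^{(|C\cap N_c|-1)^+}\big]\le1+\sum_{i\ge2}\frac{(\alpha S/M)^i\zeta^{i-1}}{i!}\le1+\frac1M .$$

By independence and Markov's inequality, $C$ violates (5) with probability at most $3\zeta^{-2|C|}$. Since $n_0/\zeta^2\le1/(8\alpha)$, a union bound shows that the injections fail to be sparse with probability at most $1/\alpha$. This event contributes at most $n_0/2$ to any algorithm's expected score.

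*The algorithm.* Fix sparse injections and a deterministic algorithm. For a coalition $C$, let $A_c$ and $B_c$ be its preimages in the two sides of copy $c$. Call $C$ *lucky* if some $A_c$ is unsafe at the end.

Just before $U_t$ arrives, the partition depends only on the first $t-1$ rounds of the copies. By (5), at most $2n_0$ pairs $(C,c)$ then have $|A_c|\ge2$. By (G3), only these pairs can turn from safe to unsafe during $U_t$, each with probability at most $\alpha^{-3}$. The expected number of lucky coalitions is thus at most $2n_0H\alpha^{-3}\le n_0/\alpha^2$. Their expected total score is at most $n_0/2$.

Consider any other coalition $C$. By (5), the sizes $|C\cap N_c|$ that are at least 2 sum to at most $4|C|$. Applying (5) to $C\setminus U_{H+1}$, the sizes $|A_c|$ that are at least 2 sum to at most $4|C\setminus U_{H+1}|$. Copy $c$ contributes no edge if $|C\cap N_c|\le1$, and at most $|B_c|$ edges if $|A_c|\le1$. Using (G2) for the other copies, the score of $C$ is at most

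$$8|C|+\frac{4k}{aH}\,|C\setminus U_{H+1}|. \tag{6}$$

These bounds sum to at most $8n_0+16kM\le12n_0$.

Every deterministic algorithm therefore has expected score at most $13n_0$. By averaging over its coins, so does every randomized algorithm. Comparing with (4) proves the lemma. □

### 5.2 When a Linear Ratio Is Unavoidable

We now show that a ratio of $o(\alpha)$ needs a bound on $n$, randomization, and forward access.

**Theorem 9. (Three Obstacles to a Sublinear Ratio)**

1. *Every randomized algorithm with forward access has ratio $\Omega(\min\{\alpha,\log n/\log\alpha\})$.*
2. *If $n\ge\alpha^{20}$, every deterministic algorithm with forward access has ratio $\Omega(\alpha)$.*
3. *If $n\ge\alpha^3$, every randomized algorithm with backward access has ratio $\Omega(\alpha)$.*

*Proof.* **Part 1.** Let $1\le H\le\alpha/2$, $k=H$ and $a=1$. Take a prime $p\in[\alpha^{5H},2\alpha^{5H}]$. Let $X_t$ be the set of lines of slope $t$ in $\mathbb F_p^2$, and let $Y$ contain $k$ clones of each point.

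Start with any set $\Omega_0$ of $\alpha^{5H}$ points. Round $t$ chooses a uniformly random $\Omega_t\subseteq\Omega_{t-1}$ of size $\alpha^{5(H-t)}$. It joins each line of $X_t$ to the clones of the points of $\Omega_t$ on that line.

The clones of the point in $\Omega_H$, together with the $H$ lines through it, give (G1). Call $A$ safe if no vertex of $Y$ has three neighbors in $A$. This gives (G2). A vertex of $Y$ gains at most one neighbor per round. So a safe $A$ can be made unsafe in round $t$ only if a point on two lines of $A$ belongs to $\Omega_t$. There are at most $\binom{|A|}2$ such points, and each belongs to $\Omega_t$ with probability at most $\alpha^{-5}$. This gives (G3).

The gadget has $\alpha^{O(H)}$ vertices. Apply Lemma 8 with $H=\lfloor\min\{\alpha/2,\ c\log n/\log\alpha\}\rfloor$ for a small constant $c>0$. If this value is zero, the claim is trivial.

**Part 2.** We may assume that $\alpha$ is large. Use the vertices of Part 1 with $H=k=\lfloor\alpha/2\rfloor$, a prime $p\in[6\alpha,12\alpha]$, and $\Omega_0=\mathbb F_p^2$. Overlay $M$ copies as in Lemma 8. Now $S=O(\alpha^3)$, so $n_0=O(\alpha^{19})\le n$.

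For the analysis, mark a uniformly random point in each copy, and regard its lines and clones as planted. Let $Z\le Mk^2$ count the planted line–clone pairs that survive the discarding in Lemma 8. As before, $\mathbb E[Z]\ge Mk^2/2$. Hence some sparse injections give $\mathbb E[Z]\ge3Mk^2/8$ over the marks alone. Fix them.

We define the sets $\Omega_t$ by simulating the algorithm. Before round $t$, delete from each copy every point that lies on two lines whose agents already share a coalition. Then no coalition is lucky, and by (6) the algorithm scores at most $12n_0$.

By (5), the total number of deleted points is at most

$$\sum_C\sum_c\binom{|C\cap N_c|}{2}\le\alpha n_0\le4\alpha^2M\le Mp^2/9 .$$

The deletions do not depend on the marks, so at most $M/9$ marked points are deleted in expectation. Thus $\mathrm{OPT}\ge(3/8-1/9)Mk^2\ge n_0k/32$.

**Part 3.** Let $k=\lfloor\alpha/2\rfloor$. Split the first $k^3$ agents uniformly at random into classes of size $k$. For each class, $k$ later agents are friends with exactly its members. There are no other edges, so $\mathrm{OPT}=k^4$.

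The first $k^3$ agents have no edges among themselves and all have degree $k$. With backward access, their partition is therefore independent of the classes. The expected number of pairs sharing both a coalition and a class is at most $(k^3\alpha/2)/k^2=\alpha k/2$. A later agent's utility is at most one plus the number of such pairs in her class. So the expected score is at most $k^3+\alpha k^2/2\le3k^3$, and the ratio is at least $k/3$. □

### 5.3 No Polylogarithmic Ratio

Theorem 9(1) leaves open whether a ratio polylogarithmic in $n$ is always attainable. To exclude this, we need a gadget whose number of rounds is superpolynomial in the logarithm of its size. We obtain it by encoding one random secret per round in a polynomial. The following lemma will prevent dense coalitions within a single round.

Let $q$ be prime, let $\Delta\le q$, and let $\mathcal P$ be the set of polynomials in $\mathbb F_q[T]$ of degree less than $\Delta$. Let $\ell$ satisfy $2^\ell>\alpha\Delta\ell$, and put $\xi_x=(T-x)^\ell$ for $x\in\mathbb F_q$.

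**Lemma 10.** *Every nonempty $\mathcal Z\subseteq\mathcal P^r$ with $|\mathcal Z|\le\alpha$ has an element that, for all but at most $r\Delta\ell$ values of $x$, is congruent modulo $\xi_x$ to no other element of $\mathcal Z$.*

*Proof.* First let $r=1$. For a multilinear polynomial $Q$ over $\mathbb F_q$ in variables $Y_0,\dots,Y_{\ell-1}$, write $Q[f]=Q(f,f',\dots,f^{(\ell-1)})$. This polynomial in $T$ has degree less than $\Delta\ell$. Requiring $Q[f]=0$ for all $f\in\mathcal Z$ imposes at most $\alpha\Delta\ell<2^\ell$ linear conditions on $Q$.

Choose a nonzero solution $Q$ of least total degree. It is not constant. Write $Q=Q_0+Y_iQ_1$, where $Y_i$ is its last variable and $Q_0,Q_1$ use only earlier ones. By minimality, some $f\in\mathcal Z$ has $Q_1[f]\ne0$. This polynomial has fewer than $\Delta\ell$ roots. Let $x$ be any other value.

Suppose that $\tilde f\in\mathcal Z\setminus\{f\}$ is congruent to $f$ modulo $\xi_x$. Then $\tilde f-f$ vanishes at $x$ to an exact order $\nu$ with $\ell\le\nu<q$. For $s\le i$, its $s$-th derivative vanishes to exact order $\nu-s$. Now,

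$$0=Q[\tilde f]-Q[f]=\big(Q_0[\tilde f]-Q_0[f]\big)+\tilde f^{(i)}\big(Q_1[\tilde f]-Q_1[f]\big)+(\tilde f-f)^{(i)}Q_1[f].$$

The first two terms vanish at $x$ to order at least $\nu-i+1$. The last vanishes to exact order $\nu-i$, which is a contradiction.

For general $r$, apply this to the set of first coordinates. Keep only the tuples with the chosen first coordinate, and continue with the next coordinate. Each step excludes at most $\Delta\ell$ values of $x$. □

**Theorem 11. (A Super-Polylogarithmic Lower Bound)** *For every sufficiently large $n$, there is an $\alpha\le n$ for which every randomized algorithm with forward access has competitive ratio $(\log n)^{\Omega(\log\log n)}$.*

*Proof.* Let $j=\lfloor\frac15\log\log n\rfloor$, $m=2^j$ and $H=m^j=2^{j^2}$. Take a prime $q\in[H^2,2H^2]$, and set

$$k=q^{jm},\quad\alpha=2k,\quad g=q^j,\quad a=k/g,\quad\ell=4^j,\quad w=8^j,\quad\Delta=2w .$$

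For large $j$, we have $aH\le k$, the hypotheses of Lemma 10 hold, and

$$w+2j\ell\le\Delta,\qquad \frac{j2^j\Delta\ell}{q}\le\frac1{2H},\qquad (\alpha g)^{2^j}\le\frac{q^w}{\alpha^{3}}. \tag{7}$$

*The gadget.* A *position* is a $j\times m$ matrix $y$ over $\mathbb F_q$, so there are $k$ positions. Let $Y$ be the set of pairs of a position and an element of $\mathcal P$.

Index the $H$ rounds by the tuples $J\in[m]^j$, in any order. A *$J$-cube* is obtained by fixing all entries of a position except $y_{1,J_1},\dots,y_{j,J_j}$. The $J$-cubes partition the positions into $a$ sets of size $g$.

A vertex of $X_J$ consists of a $J$-cube and a multilinear polynomial in $Z_1,\dots,Z_j$ with no term $Z_1\cdots Z_j$, whose coefficients lie in $\mathbb F_q[T]$ and have degree less than $w+j\ell$. All such pairs are vertices.

Round $J$ draws a uniformly random secret $b_J\in\mathbb F_q[T]$ of degree less than $w$. Adding $b_JZ_1\cdots Z_j$ to a vertex's polynomial gives its *label* $f$. The vertex is joined to the $g$ vertices

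$$\big(y,\ f(\xi_{y_{1,J_1}},\dots,\xi_{y_{j,J_j}})\big),\qquad y\text{ in its cube}.$$

These lie in $Y$ by (7). Write $\Gamma(A)$ for the neighborhood of $A$ in the gadget. Call $A$ safe if $|\Gamma(A)|\ge(1-1/H)g|A|$.

*Property (G1).* Define

$$F(y)=\sum_{J}b_J\prod_{i=1}^j\xi_{y_{i,J_i}}.$$

On a $J$-cube, $F$ is multilinear in the quantities $Z_i=\xi_{y_{i,J_i}}$. Its coefficient of $Z_1\cdots Z_j$ is $b_J$, and its other coefficients have degree less than $w+j\ell$. So it is the label of a vertex on that cube. These $a$ vertices per round, together with the $k$ vertices $(y,F(y))$, span $agH=kH$ edges.

*Property (G2).* Set aside one edge at each vertex of $\Gamma(A)$. Exactly $g|A|-|\Gamma(A)|$ edges at $A$ remain. For a safe $A$, there are thus at most $|B|+g|A|/H$ edges between $A$ and $B$, and $g/H=k/(aH)$.

*Property (G3).* Fix a round $J$ and a safe set $A$ from earlier rounds, with $|A|\le\alpha$. We prove two claims.

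1. Every $A'\subseteq X_J$ with $|A'|\le\alpha$ satisfies $|\Gamma(A')|\ge(1-\frac1{2H})g|A'|$.
2. With probability at least $1-\alpha^{-3}$, and with certainty if $|A|\le1$, every vertex of $X_J$ has at most $jg/q\le g/(2H)$ neighbors in $\Gamma(A)$.

Together they give $|\Gamma(A\cup A')|\ge|\Gamma(A)|+(1-1/H)g|A'|$, which implies (G3).

For the first claim, distinct $J$-cubes are disjoint, so we may assume that $A'$ lies on one cube. Its labels are then distinct. Write each as $f_0+Z_1f_1$, and substitute $Z_1=\xi_x$ for a uniformly random $x$.

Apply Lemma 10 to the coefficient tuples of the polynomials $f_0$, and take a label whose $f_0$ is the element provided. With probability at least $1-\delta$, where $\delta=2^j\Delta\ell/q$, its image $f_0+\xi_xf_1$ differs from all other images. Indeed, labels with a different $f_0$ are then distinguished modulo $\xi_x$, and labels with the same $f_0$ have a different $f_1$.

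Removing this label and repeating shows that the substitution preserves at least a $1-\delta$ fraction of the distinct labels in expectation. The same argument applies to $Z_2,\dots,Z_j$ in turn, since all coefficients remain in $\mathcal P$. Averaging over the cube gives $|\Gamma(A')|/g\ge(1-\delta)^j|A'|$. The first claim follows from (7).

For the second claim, cubes from different rounds share at most $g/q$ positions. This settles the case $|A|\le1$. In general, suppose that a vertex of $X_J$ has more than $jg/q$ neighbors in $\Gamma(A)$. They specify the values of its label at more than a $j/q$ fraction of the grid $\{\xi_x:x\in\mathbb F_q\}^j$.

By the Schwartz–Zippel lemma [7, 18, 19] over the field $\mathbb F_q(T)$, a nonzero polynomial of total degree at most $j$ vanishes on at most a $j/q$ fraction of this grid. So these evaluations determine the label among all multilinear polynomials. That space has dimension $2^j$, so some $2^j$ of the neighbors already determine the label, and hence $b_J$.

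Thus, $b_J$ lies in a set of at most $|\Gamma(A)|^{2^j}\le(\alpha g)^{2^j}$ values that was fixed before the round. By (7), this has probability at most $\alpha^{-3}$.

*The size.* The gadget has $S\le kq^\Delta+Haq^{2^j\Delta}$ vertices, so $\log S=O(j^216^j)$. For large $j$, this gives $128\alpha^7S^4\le2^{32^j}\le n$. Lemma 8 yields ratio at least $2^{j^2}/208=(\log n)^{\Omega(\log\log n)}$. □

## 6 Conclusions and Future Work

We have examined how far the ratio $\alpha$ for online friends partitioning can be improved with exact coalitional predictions. For $n\ge\alpha^{20}$, it is optimal up to a constant for deterministic algorithms and for algorithms that only look backward. A randomized algorithm that looks forward achieves roughly $\sqrt{\alpha\log n}$. The point at which this stops improving on $\alpha$ is optimal up to factors polylogarithmic in $\alpha$.

The main open question is the optimal ratio for large coalitions. There, a wide gap remains between Theorems 6 and 11, although the latter rules out a general polylogarithmic answer. Other directions are to determine what can be achieved in polynomial time, how the guarantee degrades under noisy predictions, and whether predictions about friends of friends remove the obstacles of Section 5.
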